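# A Short Analysis of Sample-Adaptive Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-Adaptive Zeroth-Order Optimization (SAZO) learns which training examples to query from the finite differences that also update the model. Wan et al. (2026) bound its sampling regret and deduce that its leading convergence term is that of the minimum-variance sampler. Their proof closes a feedback loop between sampling error and parameter movement, which requires a small-gain condition $\kappa<1$. We give a shorter proof that has no such loop. It uses two elementary facts: a second moment can be split between the components of a sampling mixture, and the expected length of an importance-weighted step does not depend on the sampler. The regret bound then follows from one telescoping sum. Both main theorems are recovered under the same assumptions, with smaller constants and no condition on $\kappa$.

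## 1 Introduction

Zeroth-order (ZO) methods replace gradients by finite differences along random directions (Nesterov and Spokoiny, 2017), so that a language model can be fine-tuned with forward passes alone (Malladi et al., 2023). The variance of these updates depends on how training examples are drawn. To leading order, it is smallest when each probability is proportional to the example's gradient norm. SAZO (Wan et al., 2026) keeps a moving-average score for each norm and samples from a mixture of the normalized scores and the uniform distribution.

The original analysis, which is the only one we know, follows a cycle. Regret is bounded by the score error, the score error by the total movement of the gradient norms, and that movement by the regret again. The resulting inequality can be solved only when its gain $\kappa$ is below one. This raises two questions.

> **A.** *Can score error be converted into variance without comparing the learned and optimal distributions?*
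>
> **B.** *Can score error be bounded without knowing how well the sampler performs?*

Both answers are yes.

**First, the mixture already separates the two costs.** Write each gradient norm as its score plus a residual. Cauchy–Schwarz charges the score to the adaptive component, where the cost is explicit, and the residual to the uniform component.

**Second, importance weights cancel in the first moment.** When the squared score error is expanded, the term that competes with contraction is linear in the parameter step. Averaging over the sampled index removes the sampling probabilities from its bound. The quadratic term needs only the exploration floor. Thus the loop disappears if one averages before applying Young's inequality.

The contributions of this note are:

- A self-contained proof of Theorems 1 and 2 of Wan et al. (2026) from two one-step inequalities, with no path-length estimate and no absorption argument.
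- A regret bound valid for every step size, with smaller constants and without the factor $1/(1-\kappa)$.

## 2 Related work

**Adaptive importance sampling.** Borsos et al. (2018) bound regret against a fixed sampler, and Zhao et al. (2025) allow comparators of bounded total variation. The closest first-order work is Avare (El Hanchi and Stephens, 2020). Its Proposition 1 bounds the expected step length for arbitrary sampling probabilities, assuming bounded gradients, and this bound drives a recursion for unsquared tracking errors. We use the same cancellation inside a squared-error recursion, with noisy scores and no gradient bound. El Hanchi et al. (2022) study a mixture of stored gradient norms and uniform sampling for strongly convex problems.

**Mixture sampling.** Our splitting inequality is the two-term Cauchy–Schwarz inequality, often named after Bergström. Dividing an integrand among sampling components is the idea behind the balance heuristic of Veach and Guibas (1995). Owen and Zhou (2000) give related variance bounds for mixtures.

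**The analysis of SAZO.** The algorithm, the form of both theorems, the schedules, and the use of squared score error as a potential are due to Wan et al. (2026). Our Gaussian moment estimates and final descent step are standard and also appear there. We derive them below and invoke none of that paper's lemmas.

## 3 Sample-adaptive zeroth-order optimization

The objective is $F=N^{-1}\sum_{i=1}^N f_i$ on $\mathbb R^d$. At the iterate $x_t$, write $a_{i,t}=\|\nabla f_i(x_t)\|$ and $\bar a_t=N^{-1}\sum_i a_{i,t}$. For a direction $z_t$ and a radius $\mu_t>0$, set

$$
s_{i,t}=\frac{f_i(x_t+\mu_tz_t)-f_i(x_t-\mu_tz_t)}{2\mu_t},\qquad Y_{i,t}=\sqrt{\pi/2}\,|s_{i,t}|.
$$

### 3.1 Sample-adaptive updates

> **Algorithm 1 (SAZO; Wan et al., 2026).** The inputs are a fixed $x_1$, scores $m_{i,1}>0$, and constants $\eta>0$, $\varepsilon\in(0,\tfrac12]$, $\beta\in(0,1)$. For $t=1,\dots,T$:
>
> 1. Set $p_{i,t}=(1-\varepsilon)\,m_{i,t}/\sum_jm_{j,t}+\varepsilon/N$.
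> 2. Draw $I_t\sim p_t$ and, independently, a fresh $z_t\sim\mathcal N(0,I_d)$.
> 3. Set $x_{t+1}=x_t-\eta\widehat g_t$, where $\widehat g_t=s_{I_t,t}z_t/(Np_{I_t,t})$.
> 4. Set $m_{I_t,t+1}=(1-\beta)m_{I_t,t}+\beta Y_{I_t,t}$ and keep the other scores.

The sampling cost, its infimum over distributions, and the regret are

$$
V_t(p)=\frac{d+2}{N^2}\sum_i\frac{a_{i,t}^2}{p_i},\qquad V_t^\star=(d+2)\bar a_t^2,\qquad \mathrm{Regret}_T=\sum_{t=1}^T\mathbb E\,[V_t(p_t)-V_t^\star].
$$

### 3.2 Convergence analysis

We keep the notation and hypotheses of Wan et al. Define

$$
E_0=\mathbb E\|m_1-a_1\|^2,\qquad A_T=\frac1T\sum_{t=1}^T\mathbb E\|a_t\|^2,\qquad \mathcal D_T=\frac1T\sum_{t=1}^T\mathbb EV_t^\star .
$$

**Assumption 1.** The gradient and Hessian of $f_i$ are Lipschitz on $\mathbb R^d$, with constants $L_i$ and $H_i$. The gradient of $F$ is $L_F$-Lipschitz, and $F\ge F_*$. The radii are deterministic, and $E_0$ and $A_T$ are finite.

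The constants in the bounds are

$$
L_2^2=\frac1N\sum_iL_i^2,\qquad \Lambda_d=(d+2)L_2^2,\qquad \sigma_G^2=\frac\pi2-1,\qquad r=\frac{\beta\varepsilon}N,\qquad \kappa=\frac{192\Lambda_d\eta^2}{\varepsilon r^2}.
$$

With $\mu=\max_{t\le T}\mu_t$, we measure all finite-difference errors by the single number

$$
\delta=\tfrac13(d+2)^{3/2}\mu^2\max_iH_i .
$$

**Theorem 1 (Sampling regret).** *Let Assumption 1 hold. For every $\eta>0$, Algorithm 1 satisfies*

$$
\frac{\mathrm{Regret}_T}{T}\le\frac{8(d+2)E_0}{TN\varepsilon r}+\frac{16(d+2)\sigma_G^2\beta^2}{N\varepsilon r}A_T+\Big(\frac\kappa2+4\varepsilon\Big)\mathcal D_T+\varrho_\mu, \tag{1}
$$

*where $\varrho_\mu=(d+2)(\kappa/2+96N/\varepsilon^3)\,\delta^2=O(\mu^4)$.*

For comparison, Theorem 1 of Wan et al. assumes $\kappa<1$ and $\mu\le1$, and bounds the same quantity by

$$
\frac1{1-\kappa}\left[\frac{16(d+2)E_0}{TN\varepsilon r}+\frac{24(d+2)\sigma_G^2\beta^2}{N\varepsilon r}A_T+(\kappa+4\varepsilon)\mathcal D_T\right]+O(\mu^4).
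$$

This follows from (1) term by term. The usual descent argument then gives the convergence rate.

**Theorem 2 (Convergence).** *Let Assumption 1 hold. Choose positive $c_\eta,c_\varepsilon,c_\beta$ such that*

$$
\eta=c_\eta T^{-1/2},\qquad \varepsilon=c_\varepsilon T^{-1/10}\le\tfrac12,\qquad \beta=c_\beta T^{-3/10}<1 .
$$

*Put $\Delta_F=F(x_1)-F_*$ and*

$$
K_T=\frac{(d+2)\sigma_G^2c_\beta}{c_\varepsilon^2}A_T+\Big(\frac{N^2\Lambda_dc_\eta^2}{c_\varepsilon^3c_\beta^2}+c_\varepsilon\Big)\mathcal D_T .
$$

*Then*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|^2\le\frac1{\sqrt T}\Big(\frac{\Delta_F}{c_\eta}+\frac{L_Fc_\eta\mathcal D_T}2\Big)+\frac{48L_Fc_\eta K_T}{T^{3/5}}+\frac{4L_Fc_\eta(d+2)E_0}{c_\varepsilon^2c_\beta T}+O(\mu^2). \tag{2}
$$

*If $\Delta_F,\mathcal D_T>0$ and $c_\eta=\sqrt{2\Delta_F/(L_F\mathcal D_T)}$, the first term equals $\sqrt{2L_F\Delta_F\mathcal D_T/T}$. For $\mu\le1$, fixed problem and schedule coefficients, and bounded $\mathcal D_T$, the $O(\mu^2)$ term is uniform in $T$.*

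This contains Theorem 2 of Wan et al., without its hypothesis $\kappa\le1/2$. As in their statement, the optimized $c_\eta$ is a conditional choice, because $\mathcal D_T$ depends on the run.

Appendix A contains the complete proofs, and Table 1 compares them with the original. Appendix B, which the proofs do not use, shows that the explicit radius coefficients of Wan et al. are also recovered.

**Table 1.** The two proofs of the regret bound. Both start from the same Gaussian moments.

| Step | Wan et al. (2026) | This note |
|---|---|---|
| From scores to variance | Write regret as a weighted distance, then bound score, normalization and exploration errors | One scalar inequality, used twice |
| Tracking | Bound the error by a path length for ideal observations, then repeat for finite differences | Expand one square for the actual update |
| Closing the loop | Bound the path length by the regret, then absorb using $\kappa<1$ | Not needed |

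## 4 Conclusion

The score error of SAZO can be bounded using only the exploration floor, however good or bad the current sampler is. Tracking can therefore be analyzed first and sampling afterwards. This shortens the proofs of both main theorems of Wan et al. and removes their small-gain condition. We have not revisited the minibatch extension in their appendix.

## AI use statement

An AI system derived the proofs and wrote this note. It reports no experiments.

## Appendix A. Proofs of the main results

Let $e_t=m_t-a_t$, and let $\mathbb E_t$ denote expectation given the history before the draws of step $t$. In A.1–A.3 we fix this history and omit the index $t$. For a function $X$ of the direction $z$, write $\operatorname{rms}(X)=(\mathbb E_z\|X\|^2)^{1/2}$. This is the $L^2$ norm, so it satisfies the triangle inequality. The scores remain positive throughout the run.

### A.1 Gaussian moments

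**Proposition 1.** *For every $i$,*

$$
|\mathbb E_zY_i-a_i|\le\delta,\qquad \operatorname{rms}(Y_i-a_i)\le\sigma_Ga_i+\delta, \tag{3}
$$

$$
\|\mathbb E_z[s_iz]-\nabla f_i(x)\|\le\sqrt{d+2}\,\delta,\qquad \operatorname{rms}(s_iz)\le\sqrt{d+2}\,(a_i+\delta). \tag{4}
$$

*Proof.* Let $\ell=\langle z,\nabla f_i(x)\rangle\sim\mathcal N(0,a_i^2)$. Then $\sqrt{\pi/2}\,|\ell|$ has mean $a_i$ and variance $\sigma_G^2a_i^2$. Also $\mathbb E_z[\ell z]=\nabla f_i(x)$, and rotation invariance gives $\mathbb E_z\|\ell z\|^2=a_i^2\,\mathbb E[z_1^2\|z\|^2]=(d+2)a_i^2$. So all four bounds hold with $\delta=0$ when $s_i$ is replaced by $\ell$.

Expand $f_i(x\pm\mu_tz)$ to second order. The even terms cancel in $s_i$, leaving $|s_i-\ell|\le H_i\mu_t^2\|z\|^3/6$. We have $\mathbb E\|z\|^6=d(d+2)(d+4)\le(d+2)^3$ and $\mathbb E\|z\|^8=(d+6)\,\mathbb E\|z\|^6\le4(d+2)^4$. Hence

$$
\operatorname{rms}\big(Y_i-\sqrt{\pi/2}\,|\ell|\big)\le\delta,\qquad \operatorname{rms}(s_iz-\ell z)\le\sqrt{d+2}\,\delta .
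$$

The triangle inequality and $\|\mathbb E_zX\|\le\operatorname{rms}(X)$ finish the proof. ∎

### A.2 Splitting along the mixture

**Lemma 1.** $\displaystyle V_t(p_t)-V_t^\star\le4\varepsilon V_t^\star+\frac{4(d+2)}{N\varepsilon}\|e_t\|^2$.

*Proof.* For real $u,v$ and positive $\alpha,\gamma$, Cauchy–Schwarz gives

$$
\frac{(u+v)^2}{\alpha+\gamma}\le\frac{u^2}\alpha+\frac{v^2}\gamma. \tag{5}
$$

Let $\bar m=N^{-1}\sum_im_i$. Apply (5) to $a_i=m_i-e_i$, taking $\alpha$ and $\gamma$ to be the adaptive and uniform parts of $p_i$. Summing over $i$ gives

$$
\frac1{N^2}\sum_i\frac{a_i^2}{p_i}\le\frac{\bar m^2}{1-\varepsilon}+\frac{\|e\|^2}{N\varepsilon}.
$$

Since $\bar m\le\bar a+\|e\|/\sqrt N$, inequality (5) with $(\alpha,\gamma)=(1,\varepsilon)$ gives $\bar m^2\le(1+\varepsilon)\big(\bar a^2+\|e\|^2/(N\varepsilon)\big)$. Using $\varepsilon\le\frac12$, we conclude that

$$
\frac{V_t(p_t)}{d+2}\le\frac{1+\varepsilon}{1-\varepsilon}\,\bar a^2+\frac2{1-\varepsilon}\,\frac{\|e\|^2}{N\varepsilon}\le(1+4\varepsilon)\bar a^2+\frac{4\|e\|^2}{N\varepsilon}.\qquad∎
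$$

### A.3 One step of score tracking

**Lemma 2.** *Let $\omega_t=\beta\delta+\eta\sqrt{N\Lambda_d}\,(\bar a_t+\delta)$. Then*

$$
\mathbb E_t\|e_{t+1}\|^2\le\Big(1-\frac r2\Big)\|e_t\|^2+2\sigma_G^2\beta^2\|a_t\|^2+\frac{4\omega_t^2}r .
$$

*Proof.* Condition on drawing the index $i$. Let $a^+$ be the resulting vector of gradient norms, and let $u_i$ be the $i$th basis vector of $\mathbb R^N$. The new error is

$$
e^+=(e-\beta e_iu_i)+\xi,\qquad \xi=\beta(Y_i-a_i)u_i+(a-a^+).
$$

The first summand does not depend on $z$, and its squared norm is at most $\|e\|^2-\beta e_i^2$. Lipschitz continuity of the gradients gives $\|a-a^+\|\le\sqrt N L_2\,\eta\|s_iz\|/(Np_i)$. Hence, by (3) and (4),

$$
\|\mathbb E_z\xi\|\le w_i,\qquad \operatorname{rms}(\xi)\le\beta\sigma_Ga_i+w_i,\qquad\text{where}\quad w_i=\beta\delta+\eta\sqrt{N\Lambda_d}\,\frac{a_i+\delta}{Np_i}.
$$

Expanding the square,

$$
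\mathbb E_z\|e^+\|^2\le\|e\|^2-\beta e_i^2+2w_i\|e\|+2w_i^2+2\sigma_G^2\beta^2a_i^2 .
$$

Now average over $i\sim p$. The probabilities cancel in the first moment of $w_i$, and the floor $p_i\ge\varepsilon/N\ge r$ controls the second:

$$
\sum_ip_iw_i=\omega,\qquad \sum_ip_iw_i^2=\sum_i\frac{(p_iw_i)^2}{p_i}\le\frac{\omega^2}r .
$$

Since $\beta p_i\ge r$ and $p_i\le1$, we obtain

$$
\mathbb E_t\|e_{t+1}\|^2\le(1-r)\|e\|^2+2\omega\|e\|+\frac{2\omega^2}r+2\sigma_G^2\beta^2\|a\|^2 .
$$

Finally, $2\omega\|e\|\le\frac r2\|e\|^2+\frac2r\omega^2$. ∎

### A.4 Summation and stationarity

*Proof of Theorem 1.* By Lemma 2 and induction, every $\mathbb E\|e_t\|^2$ with $t\le T+1$ is finite. Taking expectations in that lemma and telescoping gives

$$
\frac1T\sum_{t=1}^T\mathbb E\|e_t\|^2\le\frac{2E_0}{Tr}+\frac{4\sigma_G^2\beta^2}rA_T+\frac8{r^2T}\sum_{t=1}^T\mathbb E\,\omega_t^2 .
$$

Insert this into the time average of Lemma 1. The first two terms become the first two terms of (1). For the last one, $\omega_t^2\le3\beta^2\delta^2+3\eta^2N\Lambda_d(\bar a_t^2+\delta^2)$ gives

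$$
\frac{32(d+2)}{N\varepsilon r^2}\,\omega_t^2\le\frac\kappa2V_t^\star+\varrho_\mu .\qquad∎
$$

*Proof of Theorem 2.* By (4) and $p_{i,t}\ge\varepsilon/N$, we have $\|\mathbb E_t\widehat g_t-\nabla F(x_t)\|\le\sqrt{d+2}\,\delta$ and

$$
\mathbb E_t\|\widehat g_t\|^2\le\frac{d+2}{N^2}\sum_i\frac{(a_{i,t}+\delta)^2}{p_{i,t}}\le V_t(p_t)+\frac{d+2}\varepsilon\,(2\bar a_t\delta+\delta^2).
$$

Smoothness of $F$ and $\|\nabla F(x_t)\|\le\bar a_t$ give

$$
\mathbb E_tF(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|^2+\eta\sqrt{d+2}\,\delta\,\bar a_t+\frac{L_F\eta^2}2\,\mathbb E_t\|\widehat g_t\|^2 .
$$

Take expectations and sum over $t$. Jensen's inequality gives $T^{-1}\sum_t\mathbb E\bar a_t\le\sqrt{\mathcal D_T/(d+2)}$, so

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|^2\le\frac{\Delta_F}{\eta T}+\frac{L_F\eta}2\Big(\mathcal D_T+\frac{\mathrm{Regret}_T}T\Big)+\tau_\mu, \tag{6}
$$

where

$$
\tau_\mu=\delta\sqrt{\mathcal D_T}+\frac{L_F\eta}{2\varepsilon}\Big(2\delta\sqrt{(d+2)\mathcal D_T}+(d+2)\delta^2\Big).
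$$

Under the schedules, $N\varepsilon r=c_\varepsilon^2c_\beta T^{-1/2}$ and $\kappa=192N^2\Lambda_dc_\eta^2c_\varepsilon^{-3}c_\beta^{-2}T^{-1/10}$. Theorem 1 therefore gives

$$
\frac{\mathrm{Regret}_T}T\le\frac{8(d+2)E_0}{c_\varepsilon^2c_\beta\sqrt T}+\frac{96K_T}{T^{1/10}}+\varrho_\mu .
$$

Substituting into (6) proves (2), with remainder $\tau_\mu+L_F\eta\varrho_\mu/2=O(\mu^2)$. Apart from $\delta$ and $\mathcal D_T$, this remainder depends on $T$ only through $\eta/\varepsilon$, $\eta/\varepsilon^3$ and $\eta\kappa$. These have orders $T^{-2/5}$, $T^{-1/5}$ and $T^{-3/5}$, which proves the uniformity claim. The optimized leading term follows by substituting the stated $c_\eta$. ∎

## Appendix B. Finite-difference coefficients

Wan et al. record finer radius coefficients in their appendix. Put $D_6=\mathbb E\|z\|^6$, $D_8=\mathbb E\|z\|^8$, and

$$
J_{i,t}=\frac{\pi H_i^2D_6\mu_t^4}{72},\qquad h_{i,t}=\frac{H_i\sqrt{D_8}\,\mu_t^2}6,\qquad W_t=\frac1N\sum_ih_{i,t}^2 .
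$$

With $\overline W_T=T^{-1}\sum_tW_t$ and $\mathcal B_T=T^{-1}\sum_{t,i}\mathbb E[\beta^2p_{i,t}J_{i,t}]$, their quantities are

$$
R_{\mu,T}=\frac{\mathcal B_T+NL_2^2\eta^2\overline W_T/\varepsilon}{N\varepsilon r^2},\qquad
\Omega_{\mu,T}=\sqrt{\frac{\mathcal D_T\overline W_T}{d+2}}+\frac{L_F\eta}\varepsilon\Bigg(\sqrt{\frac{(d+2)A_T\overline W_T}N}+\overline W_T\Bigg).
$$

Their remainders are $192(d+2)R_{\mu,T}/(1-\kappa)$ for regret and $192\,[L_F\eta(d+2)R_{\mu,T}+\Omega_{\mu,T}]$ for convergence. Our argument recovers both if the errors are not rounded up to $\delta$.

Indeed, the proof of Proposition 1 gives (3) with $\sqrt{J_{i,t}}$ in place of $\delta$, and (4) with $h_{i,t}$ in place of $\sqrt{d+2}\,\delta$. Lemma 2 then holds with

$$
\omega_t=\beta\sum_ip_{i,t}\sqrt{J_{i,t}}+\eta\sqrt NL_2\Big(\sqrt{V_t^\star}+\frac1N\sum_ih_{i,t}\Big).
$$

Since $\omega_t^2\le3\beta^2\sum_ip_{i,t}J_{i,t}+3\eta^2NL_2^2(V_t^\star+W_t)$, inequality (1) holds with $96(d+2)R_{\mu,T}$ in place of $\varrho_\mu$.

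In the descent step, the bias of $\widehat g_t$ is at most $\sqrt{W_t}$, and

$$
\mathbb E_t\|\widehat g_t\|^2\le V_t(p_t)+\frac1\varepsilon\Big(2\|a_t\|\sqrt{(d+2)W_t/N}+W_t\Big).
$$

Cauchy–Schwarz gives (6) with $\Omega_{\mu,T}$ in place of $\tau_\mu$. The remainder in (2) may thus be taken to be $48L_F\eta(d+2)R_{\mu,T}+\Omega_{\mu,T}$. Neither remainder exceeds the original one.
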